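# A Short Convergence Proof for Variable-Sample Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Homem-de-Mello's convergence theorem for simulated annealing on a finite set, where the objective is estimated at iteration $k$ from a sample of size $N_k$. The observations have bounded variance and bias $O(\sqrt{\log N_k/N_k})$, and $N_k$ grows at least like $k^{2+2\delta}$ for some $\delta>0$. The cooling is logarithmic with a large enough constant. The selection matrices are reversible and converge at rate $k^{-1-\delta}$ to an irreducible matrix, which must be aperiodic if the objective is constant. The theorem states that, on almost every sample path, the chain is strongly ergodic and its limit is supported on the optimal solutions. Our proof handles the noise by a first-moment bound and identifies the limit by a single induction on *unnormalized* Gibbs weights. The third-moment assumption of the original theorem is not needed.

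**Keywords:** Stochastic optimization, simulated annealing, variable-sample methods, inhomogeneous Markov chains, strong ergodicity.

## 1 Introduction

Consider the problem

$$\min_{x\in X}\ \{g(x):=\mathbb E[G(x)]\}, \tag{1.1}$$

where $X$ is finite and $g$ can only be estimated by simulation. A *variable-sample* method runs an algorithm designed for exact evaluations, but gives it a new sample average at each iteration. We are concerned with the case where that algorithm is the *simulated annealing* (SA) method of Kirkpatrick, Gelatt and Vecchi [10].

For exact evaluations, convergence under logarithmic cooling was proved by Geman and Geman [6] for the Gibbs sampler, and by Mitra, Romeo and Sangiovanni-Vincentelli [12] for the Metropolis rule used here; see also Anily and Federgruen [1]. These proofs show that the chain forgets its initial state and that the increments of the normalized Gibbs distributions are summable. In [12] the two facts are combined through a theorem of Madsen and Isaacson [11]. Hajek [8] found the optimal cooling constant by other means.

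For noisy evaluations, Gelfand and Mitter [5] treat Gaussian errors, and Gutjahr and Pflug [7] treat errors that are more peaked than Gaussian ones. Homem-de-Mello [9, Theorem 3.1] needs only moment assumptions, and allows biased estimates and selection probabilities that change with time. His proof first bounds the estimation error by moderate deviations. It then studies the Gibbs distributions of the estimated objectives, compares them with the exact ones, and appeals to [12] and [11]. More recently, Bouttier and Gavra [2] used spectral gap estimates to obtain convergence rates for a continuous-time variant with bounded costs and Poisson sample sizes.

In this paper we prove the theorem of [9] from first principles, using two observations. First, the *expected* errors in the transition matrices are summable, so no deviation estimate and no random Gibbs distribution is needed. This alone would leave the difficulty inside the deterministic theorem of [12]. The second observation shortens that part as well: if the Gibbs weights are left unnormalized, they decrease in every coordinate, and a nonnegative matrix preserves such inequalities. One induction (Lemma 3.1) then replaces both the summation of increments and the Madsen–Isaacson theorem.

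Several ingredients come from earlier work. Comparing noisy transition probabilities with exact ones goes back to [5, 7]. The plan of restarting the chain near its limit at a late time is that of [6]. Lemma 3.2 is the classical Doeblin–Dobrushin contraction [3], with a variant of the path estimate in [12]. Monotone unnormalized invariant measures are used by Moumeni [13], and in works cited there, to study other inhomogeneous chains; in [13] they increase and are combined with functional inequalities. We have not seen the entrywise argument of Lemma 3.1 applied to annealing.

Section 2 bounds the estimation error, section 3 proves the theorem, and section 4 contains some final comments.

## 2 Variable-sample methods

Write $X=\{1,\dots,S\}$. At iteration $k\ge1$ we have, for each $x\in X$, i.i.d. observations $G^k_1(x),\dots,G^k_{N_k}(x)$, whose law may depend on $k$ and $x$. Samples from different iterations are independent. All observations are defined on one probability space $(\widetilde\Omega,\widetilde P)$, whose points $\omega$ are the *sample paths*. Put

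$$\hat g_k(x):=\frac1{N_k}\sum_{i=1}^{N_k}G^k_i(x),\qquad \varepsilon_k:=\max_{x\in X}|\hat g_k(x)-g(x)|. \tag{2.1}$$

We keep the labels that the assumptions have in [9]. Since $X$ is finite, the constants can be taken independent of $x$.

**Assumption A1':** There is a constant $M$ with $\operatorname{Var}[G^k_1(x)]\le M$ for all $k$ and $x$.

**Assumption A2'':** There is a constant $D$ with $|\mathbb E[G^k_1(x)]-g(x)|\le D\sqrt{\log N_k/N_k}$ for all $k$ and $x$.

### 2.1 Sample-path bounds

The following proposition is all that we need to know about the samples.

**Proposition 2.1** *Suppose that A1' and A2'' hold and that, for some $c,\delta>0$,*

$$N_k\ge c\,k^{2(1+\delta)}\quad\text{for all large }k. \tag{2.2}$$

*Then $\sum_{k\ge1}\varepsilon_k\log k<\infty$ for $\widetilde P$-almost all $\omega$.*

**Proof:** The mean absolute error is at most the standard deviation plus the absolute bias. Since $\log t/t$ decreases for $t\ge e$,

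$$\mathbb E\,\varepsilon_k\le S\left(\sqrt{\frac M{N_k}}+D\sqrt{\frac{\log N_k}{N_k}}\right)=O\!\left(k^{-1-\delta}\sqrt{\log k}\right). \tag{2.3}$$

The nonnegative series $\sum_k\varepsilon_k\log k$ thus has finite expectation, so it is finite almost surely. ∎

**Remark:** The termwise bound in [9, Theorem 2.1] is not used below, but it too has a short proof. Fix $x$ and let $\sigma_k^2:=\operatorname{Var}[G_1^k(x)]$. Assumption A3 of [9] says that the standardized third absolute moment of $G^k_1(x)$ is at most a constant $M_1$. By the Berry–Esseen theorem [4, §XVI.5], the distribution function of the standardized $\hat g_k(x)$ is then uniformly within $3M_1/\sqrt{N_k}$ of the standard normal one. A standard normal variable exceeds $a\geq 0$ in absolute value with probability at most $e^{-a^2/2}$. Hence

$$\widetilde P\left(|\hat g_k(x)-\mathbb E\hat g_k(x)|>\sigma_k\sqrt{\log N_k/N_k}\right)\le(1+6M_1)/\sqrt{N_k}.$$

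If $N_k\ge ck^\rho$ with $\rho>2$, the Borel–Cantelli lemma shows that almost surely only finitely many of these events occur.

### 2.2 Cumulative samples

One may instead let $\hat g_k(x)$ be the average of all $n_k:=N_1+\dots+N_k$ observations made so far. Its variance is at most $M/n_k$. By the Cauchy–Schwarz inequality, its absolute bias is at most

$$\frac D{n_k}\sum_{t=1}^k\sqrt{N_t\log N_t}\ \le\ D\sqrt{\frac{k\log n_k}{n_k}}.$$

Under (2.2), $n_k$ is at least of order $k^{3+2\delta}$, so the final estimate in (2.3) still holds. Proposition 2.1, and everything that follows, is therefore valid for both sampling schemes.

## 3 Simulated Annealing

### 3.1 Description of the algorithm

Let $Z_k$ be the point visited at iteration $k$. If $Z_k=i$, the algorithm selects a candidate $j$ with probability $R_{ij}(k)$. It accepts the candidate with probability $\exp(-[\hat g_k(j)-\hat g_k(i)]^+/T_k)$, and otherwise stays at $i$. Here $T_k$ is the temperature and $[a]^+=\max(a,0)$. For a fixed sample path, $\{Z_k\}$ is a Markov chain with transition probabilities

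$$P_{ij}(k)=R_{ij}(k)\exp\left(-[\hat g_k(j)-\hat g_k(i)]^+/T_k\right),\qquad j\ne i, \tag{3.1}$$

the diagonal entries making each row sum to one. The initial matrix $P(0)$ plays no role and can be any stochastic matrix.

Write $P[m,k]:=P(m)P(m+1)\cdots P(k-1)$, with $P[m,m]=I$. The chain is *strongly ergodic* if there is a probability vector to which every row of $P[n,k]$ converges as $k\to\infty$, for every $n$.

We use the $\ell^1$ norm for row vectors, and the largest norm of a row for matrices. The latter is submultiplicative and equals one on stochastic matrices. Inequalities between vectors are entrywise.

### 3.2 Convergence of the algorithm

The selection matrices are subject to the following conditions.

**Assumption B1:** For each $k$ there is a probability vector $w(k)$ with $w_i(k)R_{ij}(k)=w_j(k)R_{ji}(k)$ for all $i,j$.

**Assumption B2:** The matrices $R(k)$ converge to an irreducible matrix $R$.

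**Assumption B3:** If $g$ is constant, then $R$ is aperiodic.

Assumption B3 is implicit in [9], and we show after the theorem that the conclusion is false without it.

Every accumulation point $w$ of $\{w(k)\}$ satisfies $w_iR_{ij}=w_jR_{ji}$, so it is the unique stationary distribution of $R$. Hence $w(k)\to w$, and all entries of $w$ are positive. Call $i$ and $j$ *neighbors* if $R_{ij}>0$; this defines a connected undirected graph.

Let $r\ge1$ be an integer such that some point is within distance $r$ of all points of this graph. Let $L$ be the largest value of $|g(i)-g(j)|$ over neighbors $i,j$. The cooling schedule is

$$T_k=\frac{\Lambda}{\log(k+k_0)},\qquad \Lambda\ge rL,\quad \Lambda>0,\quad k_0\ge1. \tag{3.2}$$

This includes the schedules of [9], where $L$ is enlarged by a positive amount.

Let $Q(k)$ be the matrix obtained from (3.1) by replacing $R(k)$ with $R$ and $\hat g_k$ with $g$, and define $Q[m,k]$ as above. Let $g^*$ be the minimum of $g$, let $X^*$ be the set of minimizers, and put

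$$\mu_i(k):=\frac{w_i\,e^{-(g(i)-g^*)/T_k}}{W},\qquad W:=\sum_{j\in X^*}w_j.$$

The denominator does not depend on $k$. Consequently $\mu(k)$ *decreases* entrywise to the probability vector

$$\pi^*_i:=\begin{cases}w_i/W&\text{if } i\in X^*,\\ 0&\text{otherwise,}\end{cases}$$

and $\|\mu(k)\|\to1$.

We need two facts about the columns of $Q[m,k]$. The first is that the largest entry of column $j$ cannot be much smaller than $\pi^*_j$.

**Lemma 3.1** *Suppose that B1, B2 and (3.2) hold. Then, for all $k\ge m\ge1$ and all $j$,*

$$\max_iQ_{ij}[m,k]\ \ge\ \pi^*_j/\|\mu(m)\|.$$

**Proof:** For $i\ne j$, the quantity

$$\mu_i(k)Q_{ij}(k)=W^{-1}w_iR_{ij}\,e^{-(\max\{g(i),g(j)\}-g^*)/T_k}$$

is symmetric in $i$ and $j$. Hence $\mu(k)Q(k)=\mu(k)\ge\mu(k+1)$. The matrices are nonnegative, so induction on $k$ gives

$$\mu(m)\,Q[m,k]\ \ge\ \mu(k)\ \ge\ \pi^*.$$

The $j$th entry on the left is at most $\|\mu(m)\|\max_iQ_{ij}[m,k]$. ∎

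The second fact is that the entries of a column become nearly equal.

**Lemma 3.2** *Suppose that B1–B3 and (3.2) hold. Then, for all $m\ge1$ and all $j$,*

$$\lim_{k\to\infty}\Big(\max_iQ_{ij}[m,k]-\min_iQ_{ij}[m,k]\Big)=0.$$

**Proof:** We first find a point $z$, an integer $s\ge1$ and a constant $a>0$ such that

$$Q_{iz}[t,t+s]\ \ge\ \frac a{t+s+k_0}\qquad\text{for all } i\in X,\ t\ge1. \tag{3.3}$$

If $g$ is constant, then $Q(t)=R$, and (3.3) holds because some power of $R$ is positive.

Otherwise, by connectedness, some $z\in X^*$ has a neighbor $y\notin X^*$. Counting rejected moves to $y$, we have $Q_{zz}(t)\ge R_{zy}(1-e^{-(g(y)-g^*)/T_1})>0$ for $t\ge1$. Let $\kappa>0$ be the minimum of this bound and the positive entries of $R$.

A shortest path from $i$ to $z$ has at most $2r$ edges, so the rises and falls of $g$ along it total at most $2rL$. The path ends no higher than it starts, so the rises total at most $rL\le\Lambda$. Following the path and then waiting at $z$ gives

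$$Q_{iz}[t,t+2r]\ \ge\ \kappa^{2r}e^{-\Lambda/T_{t+2r}}=\frac{\kappa^{2r}}{t+2r+k_0},$$

which proves (3.3).

For a column vector $u$, let $\operatorname{osc}u:=\max_iu_i-\min_iu_i$. Suppose that $A$ is stochastic and $A_{iz}\ge\alpha$ for all $i$. Each entry of $Au$ is then $\alpha u_z$ plus a nonnegative combination of entries of $u$ with total weight $1-\alpha$. Thus $\operatorname{osc}(Au)\le(1-\alpha)\operatorname{osc}u$.

Split $Q[m,k]$ into $b=\lfloor(k-m)/s\rfloor$ blocks of length $s$, followed by a stochastic matrix. By (3.3), each column of $Q[m,k]$ has oscillation at most

$$\prod_{h=1}^{b}\left(1-\frac a{m+hs+k_0}\right).$$

This tends to zero because the harmonic series diverges. ∎

We can now prove the main result, which is [9, Theorem 3.1] without assumption A3.

**Theorem 3.1** *Suppose that A1', A2'' and B1–B3 hold and that $\{T_k\}$ satisfies (3.2). Suppose also that, for some $\delta>0$, the schedule $\{N_k\}$ satisfies (2.2) and $\|R(k)-R\|=O(k^{-1-\delta})$. Then, for $\widetilde P$-almost all $\omega$,*

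$$\lim_{k\to\infty}P_{ij}[n,k]=\pi^*_j\qquad\text{for all } n\ge0 \text{ and } i,j\in X. \tag{3.4}$$

*That is, the chain is strongly ergodic, and $\lim_{k\to\infty}P(Z_k=j)=\pi_j^*$ for every initial distribution.*

**Proof:** Fix an $\omega$ for which the conclusion of Proposition 2.1 holds. The function $v\mapsto e^{-[v]^+}$ is 1-Lipschitz with values in $[0,1]$. Hence, for $j\ne i$,

$$|P_{ij}(t)-Q_{ij}(t)|\le|R_{ij}(t)-R_{ij}|+2R_{ij}\,\varepsilon_t/T_t.$$

The diagonal entry at most doubles the total error in a row, so $\|P(t)-Q(t)\|\le2\|R(t)-R\|+4\varepsilon_t/T_t$. This is summable because $1/T_t=O(\log t)$. The identity

$$P[m,k]-Q[m,k]=\sum_{t=m}^{k-1}P[m,t]\,\big(P(t)-Q(t)\big)\,Q[t+1,k]$$

then gives, for all $k\ge m\ge1$,

$$\|P[m,k]-Q[m,k]\|\ \le\ \eta_m:=\sum_{t\ge m}\|P(t)-Q(t)\|,\qquad\text{where }\eta_m\to0. \tag{3.5}$$

Now fix $n$ and $i$, and take $k\ge m>n$. Each row of $P[n,k]$ is a convex combination of the rows of $P[m,k]$. Therefore $P_{ij}[n,k]\ge\min_hQ_{hj}[m,k]-\eta_m$, and Lemmas 3.1 and 3.2 yield

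$$\liminf_{k\to\infty}P_{ij}[n,k]\ \ge\ \frac{\pi_j^*}{\|\mu(m)\|}-\eta_m .$$

Letting $m\to\infty$, we obtain $\liminf_kP_{ij}[n,k]\ge\pi_j^*$ for every $j$. Both $P_{ij}[n,k]$ and $\pi_j^*$ sum to one over $j$, so (3.4) follows. ∎

We add two remarks. First, assumption B3 excludes only cases in which the conclusion fails. Suppose that $g$ is constant and $R$ is periodic. Then $Q[m,k]=R^{k-m}$ has zero diagonal for infinitely many $k$. Inequality (3.5), which does not use B3, gives $\liminf_kP_{jj}[m,k]\le\eta_m$, and this is less than $\pi_j^*=w_j$ for large $m$. In [9] this case is ruled out by the requirement that one point be reachable from everywhere in $r$ steps, which for constant $g$ means that $R^r$ has a positive column.

Second, the sampling assumptions and the rate of convergence of $R(k)$ were used only to ensure that

$$\sum_{k\ge1}\big(\|R(k)-R\|+\varepsilon_k/T_k\big)<\infty. \tag{3.6}$$

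Under B1–B3 and (3.2), the conclusion (3.4) thus holds on every sample path that satisfies (3.6), however the estimates were produced.

## 4 Conclusions

The convergence theorem of [9] follows from three elementary facts about the columns of the transition products. From a late starting time onwards, noise changes them very little. Their entries become equal as time passes. Their largest entries are bounded below because the unnormalized Gibbs weights decrease. The argument covers both fresh and cumulative samples and needs no moment beyond the second.

We have not tried to reach the optimal cooling constant of [8], or the slower growth of sample sizes that [2] permits for a continuous-time variant. It would be interesting to know whether an equally short argument can give either.
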